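# Domain Generalization under Joint Shift via Optimistic Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

In domain generalization, the class prior $\mathbb P(Y)$ and the mechanism $\mathbb P(X|Y)$ may both change in the target domain. Existing guarantees either identify the target prior through an exact invariance or pay an additive penalty for the shift. We determine what is achievable when the prior is not identifiable. Let the target mechanism belong to an arbitrary family in which two domains with no class in common have feature marginals at total variation distance at least $\sigma$. We give a rule that sees only unlabeled target data and whose error, for every target prior, is at most $3/\sigma$ times the minimax error of an oracle that is told the prior. The factor does not depend on the number of classes, the dimension or the complexity of the family, and it is optimal for every $\sigma\in(0,1)$. Under a uniform version of the separation, with $c$ classes and $n$ unlabeled instances, nearly the same factor holds with an additive term $c/(\sigma^2n)$, up to $\log\log n$. A term of order $c/(\sigma^2n)$ is unavoidable.

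## 1 INTRODUCTION

A classifier is often trained at a few sites and used at another. Two things change on the way: how often each class occurs, and what each class looks like. A new hospital has its own case mix as well as its own scanner. Domain generalization (DG; Blanchard et al., 2011) asks for a procedure, built from labeled source domains, that works on such a target domain. As in Blanchard et al. (2011) and the analysis of Hu et al. (2019), the procedure may use unlabeled target instances when it predicts. It never sees target labels.

Let the label take values in $[c]=\{1,\dots,c\}$, with $c\ge2$. A domain consists of a prior $\pi$ on $[c]$ and a *mechanism* $P=(P_1,\dots,P_c)$, where $P_j$ is the law of $X$ given $Y=j$. The causal view of DG (Zhang et al., 2013; Li et al., 2018) treats these as independent modules (Janzing and Schölkopf, 2010). We use this principle in the following form.

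**Postulate 1 (Independence of prior and mechanism).** *Any prior may occur together with any of the possible mechanisms.*

Hu et al. (2019) designed Multidomain Discriminant Analysis (MDA) for the case in which both modules change. Their generalization bound concerns the loss averaged over domains drawn like the sources, so it does not cover an arbitrary target prior. Methods that correct for the target prior first estimate it from features whose class-conditional laws are invariant (Gong et al., 2016; Tachet des Combes et al., 2020; Wu et al., 2025). Such features need not exist. The same unlabeled data can then arise from different priors, and the available bounds acquire an additive term measuring the conditional shift (Dussap et al., 2023; Yeom et al., 2026).

This paper asks how much the unknown prior costs in that situation. We compare with an oracle that is told the target prior and uses the best classifier against all possible mechanisms. Our rule, *optimistic labeling*, considers all domains consistent with the unlabeled data and acts on the one for which the oracle's task is easiest. We prove three results.

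1. Its error is at most $3/\sigma$ times the oracle's, for every prior and every $\sigma$-separated family of mechanisms. No invariant feature is assumed.
2. No rule has a smaller factor over such families, for any $\sigma\in(0,1)$.
3. Under uniform separation, the number of unlabeled instances needed is nearly linear in $c$, whatever the complexity of the family.

When the mechanism is known, an unknown prior costs nothing asymptotically (Robbins, 1951; Hannan and Robbins, 1955). Our results give the sharp counterpart of that theorem for an uncertain mechanism. To our knowledge, no multiplicative guarantee was previously known for general joint shift.

Section 2 collects facts about tests. Section 3 defines the problem, proves the main inequality and states the rule. Section 4 gives upper and lower bounds, Section 5 gives examples, and Section 6 concludes.

## 2 PRELIMINARY ON TESTING BETWEEN MIXTURES

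Write $Pf=\int f\,dP$ and $t_+=\max\{t,0\}$. A *test* is a measurable function $f:\mathcal X\to[0,1]$. The total variation distance is $\|P-P'\|_{\rm TV}=\sup_f(Pf-P'f)$, where the supremum is over tests. We need the finite case of a classical duality (Kraft, 1955).

**Lemma 1.** *Let $F$ and $G$ be finite nonempty sets of distributions whose convex hulls are at total variation distance at least $\sigma$. There are a test $f$ and numbers $a,b\ge0$ with $a+b=1-\sigma$ such that $P(1-f)\le a$ for $P\in F$ and $P'f\le b$ for $P'\in G$.*

*Proof.* As $f$ ranges over tests, the vectors $(Pf)_{P\in F\cup G}$ form a convex set, which is compact by weak-* compactness. The minimax theorem gives a test with $\min_FPf-\max_GP'f\ge\sigma$. Take $b=\max_GP'f$. ∎

We also use three Chernoff bounds. Let $S$ be a sum of $k$ independent $[0,1]$-valued variables, and let $0<\varepsilon\le1$ and $\gamma,L>0$. Each of the following events has probability at most $e^{-L}$:

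$$S>(1+\varepsilon)\mathbb ES+L/\varepsilon,\tag{1}$$

$$S<(1-\varepsilon/2)\mathbb ES-L/\varepsilon,\tag{2}$$

$$S>\mathbb ES+\gamma k+L/(8\gamma).\tag{3}$$

The first two follow from Markov's inequality and $\mathbb Ee^{tS}\le\exp((e^t-1)\mathbb ES)$ at $t=\pm\varepsilon$. The third follows from Hoeffding's lemma at $t=8\gamma$.

## 3 OPTIMISTIC LABELING

### 3.1 PROBLEM DEFINITION

The knowledge obtained from the source domains is summarized by a family $\mathcal S$ of mechanisms. It may be the convex hull of the source mechanisms, or a confidence set as in Section 5.2.

**Assumption 1 (Data-generating process).** *The target domain is $(\pi,P)$, where $P\in\mathcal S$ and $\pi$ is arbitrary. Only its feature marginal $Q=\pi P:=\sum_j\pi_jP_j$, or an i.i.d. sample from $Q$, is observed.*

A *classifier* $h$ assigns to each $x$ a probability vector $(h_1(x),\dots,h_c(x))$. Write $h_A=\sum_{j\in A}h_j$. Fix a nonempty set $\mathcal M$ of classifiers, called the *menu*, which may contain all of them. For $\lambda\in[0,\infty)^c$, define

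$$R(h;\lambda,P)=\sum_j\lambda_jP_j(1-h_j),$$

$$R_\lambda(h)=\sup_{P\in\mathcal S}R(h;\lambda,P),\qquad R^*(\lambda)=\inf_{h\in\mathcal M}R_\lambda(h).$$

All three quantities are nondecreasing in $\lambda$. The target error of $h$ is $R(h;\pi,P)$, and $R^*(\pi)$ is the minimax error of an oracle that knows $\pi$.

A *rule* is any map from marginals to classifiers. It need not choose from the menu.

**Definition 1 (Price).** The *price* of $\mathcal S$ is the infimum of the numbers $C$ with the following property. For every $\tau>0$, some rule has target error at most $CR^*(\pi)+\tau$ for all priors $\pi$ and all $P\in\mathcal S$.

### 3.2 SEPARATION AND ERROR TRANSFER

If two domains with no class in common can produce the same unlabeled data, every rule fails on one of them. We measure the distance from this situation.

**Definition 2 (Separation).** Let $\sigma>0$. The family $\mathcal S$ is *$\sigma$-separated* if $\|\lambda P-\lambda'P'\|_{\rm TV}\ge\sigma$ whenever $P,P'\in\mathcal S$ and the priors $\lambda,\lambda'$ have disjoint supports.

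A single mechanism is separated for some $\sigma>0$ exactly when $P_1,\dots,P_c$ are linearly independent, which is the usual condition for label shift. For larger families, separation does not make the prior identifiable (Section 5.1).

The following inequality is the basis of our upper bounds. On its right side, $h$ is evaluated only with weights at most $\pi$, and $h'$ only with weights at most $\pi'$.

**Theorem 1 (Error transfer).** *Let $(\pi,P)$ and $(\pi',P')$ be any two domains with $\pi P=\pi'P'$. Put $A=\{j:\pi_j>\pi'_j\}$ and $\kappa_j=\min\{\pi_j,\pi'_j\}$. Let $f$ be a test, let $a,b\ge0$ satisfy $\sigma:=1-a-b>0$, and set*

$$v=\sum_{j\in A}\pi_j\big(P_j(1-f)-a\big)_++\sum_{j\notin A}\pi'_j\big(P'_jf-b\big)_+ .$$

*Then all classifiers $h,h'$ satisfy*

$$\begin{aligned}\sigma R(h';\pi,P)\le{}&(1-b)R(h;\pi,P)+R(h;\kappa,P')\\&+bR(h';\pi',P')+R(h';\kappa,P)+v.\end{aligned}$$

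*Proof.* Define

$$U=\{j:\pi'_j<(1-a)\pi_j\},\qquad V=\{j:\pi_j<(1-b)\pi'_j\},$$

so that $U\subseteq A$ and $V\subseteq A^c$. Let

$$\phi=(1-b)\,h_Uf-b\,h'_V(1-f).$$

Let $v_j$ be the term of class $j$ in $v$, and put $D_j=\pi_jP_j\phi-\pi'_jP'_j\phi+v_j$. Since the two marginals agree, $\sum_jD_j=v$.

Fix $j$. Abbreviate $p=\pi_j$, $p'=\pi'_j$, $\kappa=\kappa_j$ and

$$u=P_j(1-h_j),\quad u'=P'_j(1-h_j),\quad w=P_j(1-h'_j),\quad w'=P'_j(1-h'_j).$$

*Case $j\in U$.* Pointwise,

$$h_Uf\ge1-(1-h_j)-(1-f),\qquad h'_V(1-f)\le\min\{1-h'_j,\,1-f\}.$$

With $d=(P_j(1-f)-a)_+$ and $(1-a)(1-b)=\sigma+ab$, these give

$$P_j\phi+d\ge(1-b)(1-u-a)-b\min\{w,a\}=\sigma+b(a-w)_+-(1-b)u.$$

Also $P'_j\phi\le1-b$. We claim that

$$p\big[\sigma(1-w)+b(a-w)_+\big]\ge p'(1-b-w).$$

This is clear if $w\ge1-b$. Otherwise, the bracket is at least $\sigma(1-w)+b(a-w)=(1-a)(1-b-w)$, and $(1-a)p>p'$. Since $\kappa=p'$, we obtain

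$$D_j\ge\sigma pw-\kappa w-(1-b)pu.\tag{4}$$

*Case $j\in V$.* Pointwise,

$$h_Uf\le\min\{1-h_j,\,f\},\qquad h'_V(1-f)\ge1-(1-h'_j)-f.$$

With $d=(P'_jf-b)_+$, these give

$$P'_j\phi-d\le(1-b)\min\{u',b\}-b(1-w'-b)=bw'-(1-b)(b-u')_+.$$

Also $P_j\phi\ge-b$. Using $(1-b)p'>p$, we get

$$D_j\ge-bp+p(b-u')-bp'w'=-pu'-bp'w'.$$

Since $\kappa=p$ and $\sigma\le1$, it follows that

$$D_j\ge\sigma pw-\kappa w-\kappa u'-bp'w'.\tag{5}$$

*Case $j\notin U\cup V$.* Here $(1-a)p\le\kappa$ and $(1-b)p'\le\kappa$. Pointwise, $-b(1-h'_j)\le\phi\le(1-b)(1-h_j)$. As $b=1-a-\sigma$,

$$D_j\ge-bpw-(1-b)p'u'\ge\sigma pw-\kappa w-\kappa u'.\tag{6}$$

In all three cases, $D_j\ge\sigma pw-(1-b)pu-\kappa u'-bp'w'-\kappa w$. Summing over $j$ proves the theorem. ∎

### 3.3 THE OPTIMIZATION PROBLEM

An *explanation* of $Q$ is a domain $(\pi',P')$ with $P'\in\mathcal S$ and $\pi'P'=Q$. Optimistic labeling solves

$$\min\big\{R_{\pi'}(h):\ h\in\mathcal M,\ (\pi',P')\text{ explains }Q\big\}.\tag{7}$$

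Let $(\hat h,\hat\pi,\hat P)$ be feasible, with value within a tolerance $\tau\ge0$ of the infimum. The rule outputs $\hat h$.

The rule is optimistic about the prior, but its objective is still the worst case over mechanisms. Because the target is itself an explanation,

$$R_{\hat\pi}(\hat h)\le R^*(\pi)+\tau.\tag{8}$$

### 3.4 EMPIRICAL ESTIMATION

For finite samples, we require the separating tests to be common to all mechanisms.

**Assumption 2 (Uniform separation).** *For a given $\sigma>0$ and each $A\subseteq[c]$, there are a test $f_A$ and numbers $a_A,b_A\ge0$ with $a_A+b_A=1-\sigma$ such that every $P\in\mathcal S$ satisfies*

$$P_j(1-f_A)\le a_A\quad(j\in A),\qquad P_jf_A\le b_A\quad(j\notin A).$$

This implies $\sigma$-separation. It holds with $\sigma=1-2\eta$ if some classifier $h^0$ has error at most $\eta<1/2$ on every class under every mechanism: take $f_A=h^0_A$.

Let the menu have $N<\infty$ members. Let $E(h)$ be the closure of the set of error vectors $(P_j(1-h_j))_{j\in[c]}$ with $P\in\mathcal S$. Then $R_\lambda(h)=\max_{e\in E(h)}\sum_j\lambda_je_j$.

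A *labeling* of $x_1,\dots,x_n$ assigns a probability vector $q_i$ on $[c]$ to each $x_i$. It defines a domain by

$$\pi'_j=\frac1n\sum_iq_{ij},\qquad \pi'_jP'_j=\frac1n\sum_iq_{ij}\delta_{x_i},$$

with $P'_j$ arbitrary when $\pi'_j=0$. All these domains have the same marginal.

**Algorithm 1: Optimistic labeling**

*Input:* unlabeled instances $x_1,\dots,x_n$; the menu and tests; $\varepsilon\in(0,1/5]$ and $\delta\in(0,1)$.

1. Set $L=\ln(2\cdot4^cN/\delta)$, $\xi=L/(\varepsilon\sigma n)$ and $\gamma=\varepsilon\sigma/4$.
2. Call a labeling *admissible* if it satisfies two conditions. First, for each $h\in\mathcal M$ there is $e\in E(h)$ with
$$\sum_j\pi'_j\big(P'_j(1-h_j)-(1+\varepsilon)e_j\big)_+\le\xi.\tag{9}$$
Second, for each $A\subseteq[c]$,
$$\sum_{j\in A}\pi'_j\big(P'_j(1-f_A)-a_A-\gamma\big)_++\sum_{j\notin A}\pi'_j\big(P'_jf_A-b_A-\gamma\big)_+\le\xi.\tag{10}$$
3. Minimize $R_{\pi'}(h)$ over admissible labelings and $h\in\mathcal M$.

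*Output:* the minimizing classifier $\hat h$, or any classifier if no labeling is admissible.

The minimum exists by compactness whenever some labeling is admissible.

In one natural case the algorithm is a set of linear programs. Suppose that $\mathcal S$ is a product $\mathcal P_1\times\dots\times\mathcal P_c$ and that the tests come from $h^0$. Then each $E(h)$ has a largest element, and (10) may be replaced by the stronger single condition

$$\sum_j\pi'_j\big(P'_j(1-h^0_j)-\eta-\gamma\big)_+\le\xi.\tag{10'}$$

Step 3 then consists of $N$ linear programs of size polynomial in $n$, $c$ and $N$.

## 4 LEARNING THEORY ANALYSIS

We begin with the population rule. Let $D(Q)$ be the total variation diameter of the set of priors that occur in explanations of $Q$.

**Theorem 2.** *Let $\mathcal S$ be $\sigma$-separated. For every menu, every prior $\pi$ and every $P\in\mathcal S$, the rule (7) satisfies*

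$$R(\hat h;\pi,P)\le\min\Big\{\frac{3R^*(\pi)+2\tau}{\sigma},\ \ R^*(\pi)+D(Q)+\tau\Big\}.$$

*If $\mathcal S$ is a product family, the constant 3 may be replaced by 2.*

The proof is in Appendix A. The first bound remains informative when the prior is not identifiable, and it scales with the oracle's error at the actual prior.

The second bound covers the identifiable case. Suppose some feature has class-conditional laws that are constant over $\mathcal S$ and linearly independent. Then $D(Q)=0$, and the rule is at least as accurate, up to $\tau$, as every menu classifier based on that feature.

The next result shows that the first bound cannot be improved.

**Theorem 3.** *Let $0<\sigma<1$, let $m\ge2$ be a power of two, and let the menu contain all classifiers. There is a family of $m$ mechanisms on a finite set, with $6m-4$ classes, that satisfies Assumption 2 and has price at least $\frac3\sigma\left(1-\frac1m\right)$. Consequently,*

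$$\boxed{\ \sup\{\text{price of }\mathcal S:\ \mathcal S\text{ is }\sigma\text{-separated}\}=\frac3\sigma\ }$$

*where the supremum ranges over all feature spaces and numbers of classes.*

The proof is in Appendix B. It applies to every rule, including randomized rules with exact knowledge of $Q$.

We now turn to finite samples.

**Theorem 4.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$R(\hat h;\pi,P)\le\frac{3(1+4\varepsilon)}{\sigma}R^*(\pi)+\frac{12\ln(2\cdot4^cN/\delta)}{\varepsilon\sigma^2n}.$$

*For an arbitrary menu, running the algorithm on a finite submenu that does not depend on the target gives*

$$R(\hat h;\pi,P)\le\frac{3(1+6\varepsilon)}{\sigma}R^*(\pi)+O\!\left(\frac{c\ln(2+\varepsilon^{-1}\ln n)+\ln(1/\delta)}{\varepsilon\sigma^2n}\right),$$

*with an absolute implied constant.*

The proof is in Appendix C. The second bound contains no complexity measure of $\mathcal X$, $\mathcal S$ or $\mathcal M$. For fixed $\varepsilon$ and $\delta$, its additive term is optimal up to $\ln\ln n$.

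**Theorem 5.** *Let $c\ge3$, $0<\sigma\le1/2$ and $n\ge c/\sigma^2$, and let the menu contain all classifiers. There is a single mechanism satisfying Assumption 2 with the following property. For every procedure using $n$ unlabeled instances, there is a prior with $R^*(\pi)=0$ at which, with probability at least $1/15$, the target error is at least*

$$\frac{\lfloor(c-1)/2\rfloor}{96\,\sigma^2n}.$$

The proof is in Appendix D.

## 5 EXAMPLES

### 5.1 A FAMILY WITHOUT INVARIANT FEATURES

Let $\mathcal X=\{1,2\}$, $c=2$ and $0<\eta<1/2$. Let $\mathcal S$ contain all mechanisms with $P_1(\{2\})\le\eta$ and $P_2(\{1\})\le\eta$, and allow all classifiers. Assumption 2 holds with $\sigma=1-2\eta$, and only constant features are conditionally invariant. We have $R^*(\pi)\le\min\{\pi_1,\pi_2,\eta\}$, which can be far smaller than the size $\eta$ of the conditional shift.

The marginal with $Q(\{2\})=\eta$ is explained both by $\pi=(1,0)$ and by $\pi'=(\sigma,\eta)/(1-\eta)$. Since $R^*(\pi)=0$, a purely multiplicative guarantee forces the constant prediction 1 on this marginal. This has three consequences.

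- **Unlabeled data are necessary.** The mirrored marginal forces the constant prediction 2, so no fixed classifier has such a guarantee.
- **The order $1/\sigma$ already appears with two classes.** Under $\pi'$, the constant prediction 1 has error $\eta/(1-\eta)$, while $R^*(\pi')\le\sigma/(1-\eta)$.
- **Pessimism fails.** The classifier $x\mapsto x$ has error at most $\eta<\eta/(1-\eta)$ under every explanation. A rule that minimizes the largest error over explanations therefore rejects the constant prediction 1, and has positive error where the oracle has none.

### 5.2 KERNEL FAMILIES FROM SOURCE DOMAINS

Let $k$ be a kernel with $k(x,x)\le1$. Let $\mu_P$ denote the mean embedding of $P$ in its reproducing kernel Hilbert space $\mathcal H$. Fix class centers $\bar\mu_1,\dots,\bar\mu_c\in\mathcal H$. The kernel and centers may be learned on separate data, for example by MDA.

Suppose each of $m$ source domains supplies $n^s_j\ge1$ i.i.d. instances of class $j$, with empirical embedding $\hat\mu^s_j$. Define

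$$\rho=\max_{s,j}\left\{\|\hat\mu^s_j-\bar\mu_j\|+\frac{1+\sqrt{2\ln(mc/\delta)}}{\sqrt{n^s_j}}\right\},$$

$$\mathcal S=\Big\{P:\max_j\|\mu_{P_j}-\bar\mu_j\|\le\rho\Big\}.$$

Let $\Lambda$ be the smallest distance between the convex hulls of two disjoint nonempty groups of centers.

**Corollary 1.** *Suppose the source and target mechanisms are i.i.d., while the target prior is arbitrary. With probability at least $1-\delta-1/(m+1)$, the target mechanism belongs to $\mathcal S$. On that event, if $\Lambda>2\rho$, Theorems 2 and 4 apply with $\sigma=\Lambda/2-\rho$.*

The proof is in Appendix E. The quantities $\Lambda$ and $\rho$ are worst-case counterparts of the class discrepancy and the domain discrepancy of Hu et al. (2019). Their gap controls the price of label shift, and the domain discrepancy need not vanish.

## 6 CONCLUSION

We determined the worst-case cost of an unknown class prior when the class-conditional distributions also change. It is exactly the factor $3/\sigma$, and it is attained by acting on the easiest explanation of the unlabeled data. Neither invariant features nor an identifiable prior is needed.

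The comparison is with the minimax oracle, not with the target's own Bayes classifier, and the multiplicative bound is useful only when $R^*(\pi)<\sigma/3$. We have not shown that the general rule can be computed efficiently, and the submenu in Theorem 4 can be exponentially large in $c$. Finding an efficient version and closing the $\ln\ln n$ gap remain open.

## Appendix

## A Proof of Theorem 2

Apply Theorem 1 with $(\pi',P')=(\hat\pi,\hat P)$, $h'=\hat h$ and any $h\in\mathcal M$. Let $A=\{j:\pi_j>\hat\pi_j\}$, which is not all of $[c]$.

If $A$ is nonempty, Definition 2 and Lemma 1, applied to $\{P_j:j\in A\}$ and $\{\hat P_j:j\notin A\}$, give $f,a,b$ with $v=0$. If $A$ is empty, take $f=0$, $b=0$ and $a=1-\sigma$.

Both mechanisms belong to $\mathcal S$, and $\kappa$ is bounded by both priors. Hence

$$\sigma R(\hat h;\pi,P)\le(2-b)R_\pi(h)+(1+b)R_{\hat\pi}(\hat h).$$

Taking the infimum over $h$ and using (8) proves the first bound.

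For the second bound, each class error is at most one, so

$$R(\hat h;\pi,P)\le R_{\hat\pi}(\hat h)+\sum_j(\pi_j-\hat\pi_j)_+\le R^*(\pi)+\tau+D(Q).$$

Finally, let $\mathcal S$ be a product, and put $e_j(h)=\sup_{P\in\mathcal S}P_j(1-h_j)$. Then $R_\lambda(h)=\sum_j\lambda_je_j(h)$. In each of (4), (5) and (6), the terms subtracted from $\sigma pw$ total at most $p\,e_j(h)+p'e_j(h')$. For (5), this uses $\kappa\le(1-b)p'$. Summing gives

$$\sigma R(\hat h;\pi,P)\le R_\pi(h)+R_{\hat\pi}(\hat h),$$

and (8) completes the proof. ∎

## B Proof of Theorem 3

Put $\eta=(1-\sigma)/2$. We use unnormalized class weights. Their total will be the same in every domain, so normalization does not affect ratios of errors.

**A block.** A block with $\ell\ge2$ states has classes $l,l^*$ for $1\le l\le\ell$. Its points are $x_0$ and $x_l,x_l^*,z_l$ for $1\le l\le\ell$. In state $i$, the weights and mechanism are as follows.

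| Class | Weight | Class-conditional law |
|---|---|---|
| $i$ | $1$ | $(1-\sigma)\delta_{x_0}+\sigma\delta_{x_i}$ |
| $l\ne i$ | $0$ | $\delta_{z_l}$ |
| $i^*$ | $\sigma(1-\eta)/\eta$ | $\delta_{x_i^*}$ |
| $l^*$, $l\ne i$ | $\sigma/\eta$ | $(1-\eta)\delta_{x_l^*}+\eta\delta_{x_l}$ |

The marginal does not depend on the state. It has mass $1-\sigma$ at $x_0$, mass $\sigma$ at each $x_l$, and mass $\sigma(1-\eta)/\eta$ at each $x_l^*$.

**Error without knowing the state.** Let the state be uniform. At $x_0$, each label has probability at most $1/\ell$. At $x_l$, the label is $l$ with probability $1/\ell$ and $l^*$ otherwise. Every classifier therefore has average weighted error at least

$$(1-\sigma)\Big(1-\frac1\ell\Big)+\ell\cdot\frac\sigma\ell=1-\frac{1-\sigma}{\ell}.\tag{11}$$

For $\ell=2$, this equals $1-\eta$.

**Two classifiers for the oracle.** Let $g^i$ predict $i$ at $x_0$ and $x_i$, and predict $l^*$ at $x_l$ for $l\ne i$. For all $l$, let it predict $l^*$ at $x_l^*$ and $l$ at $z_l$. Let $\tilde g^i$ be the same classifier, except that it predicts $i^*$ at $x_i$.

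Under the weights of state $i$ and the mechanism of state $i'$, their errors are:

| | $i'=i$ | $i'\ne i$ |
|---|---|---|
| $g^i$ | $0$ | $\sigma(1-\eta)$ |
| $\tilde g^i$ | $\sigma$ | $0$ |

The nonzero error of $g^i$ comes from class $i^*$ at $x_i$. That of $\tilde g^i$ comes from class $i$ at $x_i$.

**The family.** Write $m=2^d$, and index the domains by $\omega\in\mathbb F_2^d$. Take the following blocks, with disjoint points and classes.

- For each nonzero $\beta\in\mathbb F_2^d$, take a two-state block whose state in domain $\omega$ is $\omega\cdot\beta$.
- Take one $m$-state block whose state is $\omega$, and multiply its weights by $t=m(1-\eta)/2$.

This defines $m$ domains $(\pi^\omega,P^\omega)$ with a common marginal and $4(m-1)+2m$ classes. Let $\mathcal S=\{P^\omega\}$.

For a set $A$ of classes, define on each block

$$f_A(x_0)=\tfrac12,\qquad f_A(x_l)=f_A(z_l)=\mathbf 1\{l\in A\},\qquad f_A(x_l^*)=\mathbf 1\{l^*\in A\}.$$

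This test errs with probability at most $\eta$ on every class under every mechanism. Thus Assumption 2 holds with $a_A=b_A=\eta$.

**The oracle's error.** For the prior $\pi^\omega$, use $g$ on the two-state blocks and $\tilde g$ on the last block, each at its state under $\omega$.

Under $P^\omega$, only the last block contributes, and the error is $t\sigma$. Under $P^{\omega'}$ with $\omega'\ne\omega$, the last block contributes nothing. Exactly $m/2$ of the two-state blocks have a different state, so the error is $(m/2)\sigma(1-\eta)=t\sigma$. Hence

$$R^*(\pi^\omega)\le t\sigma\quad\text{for every }\omega.$$

**Any rule's error.** A rule returns the same classifier on all $m$ domains. For uniform $\omega$, the state of each block is uniform. By (11), the average error is at least

$$(m-1)(1-\eta)+t\Big(1-\frac1m\Big)=3t\Big(1-\frac1m\Big).$$

Comparing with $t\sigma>0$ and letting $\tau\to0$ in Definition 1 proves the lower bound. Letting $m\to\infty$ and using Theorem 2 gives the supremum. ∎

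## C Proof of Theorem 4

Let $(X_i,Y_i)$ be the target sample, including its unobserved labels. Let $(\bar\pi,\bar P)$ be the domain defined by the true labeling, and let $h^*\in\mathcal M$ attain $R^*(\pi)$.

**A good event.** A sum of positive parts over $j\in[c]$ is the largest partial sum over subsets $J\subseteq[c]$. We use four groups of bounds.

1. Conditionally on the labels, apply (1) to $\sum_{i:Y_i\in J}(1-h_{Y_i}(X_i))$ for each $h$ and $J$. This gives (9) for the true labeling, with $e_j=P_j(1-h_j)$.
2. Conditionally on the labels, apply (3) to the errors of $f_A$ on the instances with $Y_i\in J$, for each $A$ and $J$. Since $L/(8\gamma n)\le\xi$, this gives (10). If (10′) is used, apply (3) to the errors of $h^0$ instead.
3. Apply (1) to $\sum_i\mathbf 1\{Y_i\in J\}$ for each $J$. This gives $\sum_j(\bar\pi_j-(1+\varepsilon)\pi_j)_+\le\xi$, and hence
$$\bar r:=R_{\bar\pi}(h^*)\le(1+\varepsilon)R^*(\pi)+\xi.\tag{12}$$
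4. Apply (2) to the sample error of each $h\in\mathcal M$. This gives
$$(1-\varepsilon/2)R(h;\pi,P)\le R(h;\bar\pi,\bar P)+\xi.\tag{13}$$

There are at most $N2^c+4^c+2^c+N\le2\cdot4^cN$ exceptional events, each of probability at most $e^{-L}$. All the bounds therefore hold together with probability at least $1-\delta$. We work on this event.

**Error on the sample.** Let $(\hat\pi,\hat P)$ be the domain of the selected labeling. The true labeling is admissible, so $R_{\hat\pi}(\hat h)\le\bar r$.

For any admissible $(\pi',P')$, any $h\in\mathcal M$ and any $0\le\lambda\le\pi'$, condition (9) implies

$$R(h;\lambda,P')\le(1+\varepsilon)R_\lambda(h)+\xi.\tag{14}$$

Apply Theorem 1 to $(\bar\pi,\bar P)$ and $(\hat\pi,\hat P)$, with $h=h^*$ and $h'=\hat h$. For $A=\{j:\bar\pi_j>\hat\pi_j\}$, use the test $f_A$ with $a=a_A+\gamma$ and $b=b_A+\gamma$. Then $1-a-b=\sigma(1-\varepsilon/2)$, and (10) gives $v\le2\xi$.

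By (14), each of the four risks on the right side of Theorem 1 is at most $(1+\varepsilon)\bar r+\xi$. Their coefficients sum to 3, so

$$\sigma(1-\varepsilon/2)R(\hat h;\bar\pi,\bar P)\le3(1+\varepsilon)\bar r+5\xi.$$

**Error on the target.** Combining this with (12) and (13) gives

$$R(\hat h;\pi,P)\le\frac{3(1+\varepsilon)^2R^*(\pi)+(8+3\varepsilon)\xi}{\sigma(1-\varepsilon/2)^2}+\frac{\xi}{1-\varepsilon/2}.$$

For $\varepsilon\le1/5$, we have $(1+\varepsilon)^2/(1-\varepsilon/2)^2\le1+4\varepsilon$, and the terms in $\xi$ total at most $12\xi/\sigma$. This proves the first statement.

**Arbitrary menus.** Put $I=\lceil\ln n/\ln(1+\varepsilon)\rceil$. For each $\lambda\in\{(1+\varepsilon)^{-i}:0\le i\le I\}^c$, keep one classifier $h^\lambda\in\mathcal M$ with $R_\lambda(h^\lambda)\le R^*(\lambda)+1/n$.

Every prior has a grid vector with $\pi_j\le\lambda_j\le(1+\varepsilon)\pi_j+1/n$ for all $j$. For that vector,

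$$R_\pi(h^\lambda)\le R^*(\lambda)+\frac1n\le(1+\varepsilon)R^*(\pi)+\frac{c+1}{n}.$$

The submenu has at most $(I+1)^c$ members. Apply the first statement to it, and use $(1+4\varepsilon)(1+\varepsilon)\le1+6\varepsilon$. ∎

## D Proof of Theorem 5

We use Assouad's method. Put $K=\lfloor(c-1)/2\rfloor$, and give each class $j$ its own point $x_j$. Group $2K$ classes into pairs $(i,+),(i,-)$. A paired class has mass $(1+\sigma)/2$ at its own point and mass $(1-\sigma)/2$ at its partner's point. Each remaining class is concentrated at its own point. The tests $f_A(x_j)=\mathbf 1\{j\in A\}$ verify Assumption 2.

Let $t=1/(6\sigma^2n)$, so that $Kt\le1$. For $\omega\in\{+,-\}^K$, give mass $t$ to each class $(i,\omega_i)$ and the remaining mass to one unpaired class. The classes present have disjoint supports, so $R^*(\pi^\omega)=0$.

If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between their sample laws is

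$$nt\sigma\ln\frac{1+\sigma}{1-\sigma}\le3nt\sigma^2=\frac12.$$

By Pinsker's inequality, these laws have total variation distance at most $1/2$.

For any fixed classifier, the errors on the two classes of a pair sum to at least $1-\sigma\ge1/2$. Averaged over uniform $\omega$ and the sample, each pair therefore contributes at least $t\cdot\frac12\cdot\frac12\cdot\frac12=t/8$ to the target error.

The total contribution $B$ of the pairs thus satisfies $\mathbb EB\ge Kt/8$ and $B\le Kt$. It follows that $\Pr(B\ge Kt/16)\ge1/15$. The same bound holds for at least one fixed $\omega$. ∎

## E Proof of Corollary 1

Condition on the source mechanisms and class counts. Each empirical embedding has expected error at most $(n^s_j)^{-1/2}$, and replacing one instance changes that error by at most $2/n^s_j$.

Put $T(P)=\max_j\|\mu_{P_j}-\bar\mu_j\|$. McDiarmid's inequality and a union bound show that $T(P^s)\le\rho$ for all sources, with probability at least $1-\delta$. By exchangeability, the target value of $T$ exceeds all $m$ source values with probability at most $1/(m+1)$. This proves the coverage claim.

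For nonempty $A\ne[c]$, choose a unit vector $g\in\mathcal H$ with $\langle g,\bar\mu_j-\bar\mu_l\rangle\ge\Lambda$ for all $j\in A$ and $l\notin A$. Since $|g(x)|\le1$, the function $f_A=(1+g)/2$ is a test. For $P,P'\in\mathcal S$,

$$P_jf_A-P'_lf_A\ge\Lambda/2-\rho=\sigma.$$

Take $b_A=\sup_{P'\in\mathcal S,\,l\notin A}P'_lf_A$ and $a_A=1-\sigma-b_A$. Constant tests handle $A=\emptyset$ and $A=[c]$. Thus Assumption 2 holds. ∎

## F Related Work

Adapting to an unknown prior under a known mechanism is the compound decision problem of Robbins (1951) and Hannan and Robbins (1955). It reappears in label shift (Lipton et al., 2018). The complementary problem, with a known prior and an uncertain mechanism, belongs to robust testing (Huber, 1965) and worst-group training (Sagawa et al., 2020). Our oracle solves the second problem, and our theorems measure the cost of combining the two.

For joint shift, Zhang et al. (2013) obtain identification from location-scale models. Gong et al. (2016), Tachet des Combes et al. (2020) and Wu et al. (2025) use conditionally invariant components. In particular, Wu et al. compare target risk with that of the optimal conditionally invariant classifier. Sparse and factorizable joint shift impose other structural restrictions (Chen et al., 2022; Tasche, 2026).

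Without exact invariance, Dussap et al. (2023) bound the error of prior estimation by the perturbation of the class-conditional embeddings. Yeom et al. (2026) bound target risk using additive prior and Wasserstein terms. Garg et al. (2023) study relaxed label shift empirically.

Balsubramani and Freund (2015) and Mazzetto et al. (2021) also constrain the labelings of an unlabeled sample by known error bounds. They optimize against the worst consistent labeling, which cannot give our guarantee (Section 5.1). Choosing a favorable explanation has precedents in maximal denoising (Scott et al., 2013) and optimistic likelihoods (Nguyen et al., 2020).

Comparing two candidates through a test built from both recalls minimum distance estimation (Yatracos, 1985). There, improper estimation reduces the approximation factor from 3 to 2 (Bousquet et al., 2019), whereas Theorem 3 excludes any such improvement here. The Hadamard code in Appendix B is a standard device, and the exchangeability step in Appendix E comes from conformal prediction (Vovk et al., 2005).
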